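# Minimax distribution estimation for grouped data with fixed intervals and unknown shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric theory for grouped data obtains consistency by letting the intervals shrink. Here the intervals are fixed, and there are $m$ samples of size $n$ whose distributions are unknown translates of one distribution function $F$. Around the inspected period, $F$ is assumed to have integer Sobolev smoothness $s\ge2$ and a density bounded away from zero. The shifts are bounded and spread over a few intervals. For every set of intervals of comparable lengths, we determine up to constants the minimax mean integrated squared error over the inspected period, provided that $m\le n^{s-1}$. It depends on how well the ratios of the lengths can be approximated by rationals. As $m$ and $n$ grow and the shifts become dense, it tends to zero if and only if some ratio is irrational. If $N=mn$, $m\le n^{s-1}$ and the shifts are spread at resolution $N^{-1/(2s)}$, the best rates with two, three, and four or more intervals are $N^{-s/(s+1)}$, $(\log N/N)^{2s/(2s+1)}$ and $N^{-2s/(2s+1)}$. The last rate is attained for almost all lengths, and it could not be improved by knowing the shifts.

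*MSC:* 62G05, 62G20, 62N02, 11J13.

*Keywords:* Diophantine approximation, distribution function, incidental parameters, interval data, minimax rate

## 1 Motivation

Event times are often known only through counts taken at a few inspections. In weed science, for instance, the emergence curve of a species is estimated from the numbers of seedlings found at successive visits to a plot (Cao et al., 2013). Reyes et al. (2019) proved that a kernel distribution estimator computed from such counts behaves asymptotically like its ungrouped version. Their theory needs nearly equal intervals whose number, at the optimal bandwidth, grows faster than $n^{5/9}$. As they observe, a real study comes with a given set of intervals, and what is wanted is a method that remains reliable under heavy grouping.

With one sample and fixed intervals, no nonparametric method is consistent, because the law of the counts depends on $F$ only through its values at the inspections. Even log-concavity does not restore identifiability (Danisman, Jankowski and de Souza, 2026). Experiments are usually replicated, however, and the process may start earlier in some replicates than in others. The same inspections then meet the curve at different points. If the delays were known, this would reveal the curve between inspections. They are unknown, and they must be inferred from the same coarse counts.

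This paper determines when that is possible and at what rate. We assume a smooth curve with positive density, and bounded shifts spread over a few intervals. The answer depends on the arithmetic of the interval lengths. Equal intervals never give consistency, whereas two intervals with an irrational ratio do. Suppose there are $m$ replicates of size $n$, with $N=mn$ and $m\le n^{s-1}$, and that the shifts are spread at resolution $N^{-1/(2s)}$. Then the best attainable orders of the mean integrated squared error (MISE) are as follows.

| Bounded intervals | Inspections | Minimax MISE for the best lengths |
|---|---|---|
| 1 | 2 | $1$ |
| 2 | 3 | $N^{-s/(s+1)}$ |
| 3 | 4 | $(\log N/N)^{2s/(2s+1)}$ |
| 4 or more | 5 or more | $N^{-2s/(2s+1)}$ |

The last line is also the rate for known shifts. In this regime, five inspections are therefore necessary and sufficient for the $m$ unknown shifts to cost only a constant factor.

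Section 2 describes the model, related work and the estimator. Section 3 gives upper and lower bounds for arbitrary comparable lengths, and Section 4 uses them to choose the intervals. Section 5 concludes. The proofs are in Appendices A and B.

## 2 Distribution estimator for replicated grouped data

Let $0=y_0<y_1<\dots<y_k$ be the inspection times and $l_j=y_j-y_{j-1}$ the interval lengths. Replicate $i=1,\dots,m$ consists of variables $X_{i1},\dots,X_{in}$ with distribution function $F(\cdot-\theta_i)$. All $N=mn$ variables are independent, and both $F$ and $\theta=(\theta_1,\dots,\theta_m)$ are unknown. For each replicate we observe the number of values below each $y_j$. The corresponding probabilities $p_{ij}=F(y_j-\theta_i)$ satisfy

$$p_{ij}=T_j(p_{i0}),\qquad T_j(u)=F\big(F^{-1}(u)+y_j\big).$$

The *transfer maps* $T_j$ do not involve the shifts, but they need not determine $F$. If $\varphi'>-1$ and every $l_j$ is a period of $\varphi$, then $F(x+\varphi(x))$ has the same transfer maps as $F(x)$. A wave of period $l_1/q$ is almost invisible in this sense when

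$$\delta_q=\max_{1\le j\le k}\operatorname{dist}(ql_j/l_1,\mathbb Z)$$

is small. For integers $Q\ge1$, put

$$S_Q=\sum_{1\le q<Q}\delta_q^{-2},\qquad \Gamma_Q=\max_{1\le q<Q}\delta_q^{-2},\tag{1}$$

with $S_1=\Gamma_1=0$ and $1/0=\infty$.

Several parts of this problem have a history. For a single grouped sample, see Turnbull (1976), Blower and Kelsall (2002), and Reyes, Francisco-Fernández and Cao (2016). With known shifts, the data are interval censored at separated times, and $N^{-2s/(2s+1)}$ is the familiar rate for current status data (see Efromovich, 2021). Klein and Sherman (2002) treat ordered responses whose shifts are given by observed covariates. Work on randomly shifted curves, such as Castillo and Loubes (2009), typically observes each curve on an increasingly fine grid.

The periodic ambiguity, and its removal by incommensurable translations, are known in measurement theory (Levine, 1970). The same ambiguity occurs in camera calibration (Grossberg and Nayar, 2003). Small divisors such as $\delta_q$ govern the linearization of commuting circle maps (Moser, 1990), from which we borrow the idea of solving for each frequency with its best divisor. The closest statistical results concern boxcar deconvolution (Johnstone and Raimondo, 2004; De Canditiis and Pensky, 2006), where Diophantine properties determine the rates for a known linear operator on periodic functions. The present problem is nonlinear and nonperiodic, and it has one nuisance parameter per replicate. We know of no earlier rates for it.

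The estimator has two steps. It uses a bandwidth $h$ with $1/h\in\mathbb N$, a threshold $\lambda>0$, an integer $Q$ with $S_Q<\infty$, and the class $\mathcal F$ of Section 3.

**Step 1: estimation of the transfer maps.** We fit local polynomials, using an instrumental variable because $p_{i0}$ is observed with error. Draw from each replicate two disjoint random halves of size $\lfloor n/2\rfloor$, which can be done from the counts. Their cumulative proportions $(p'_{ij})_j$ and $(p''_{ij})_j$ are independent. Divide $[0,1]$ into cells $C_b$ of length $h$ and midpoint $u_b$, and let

$$v(t)=(1,t,\dots,t^{s-1})^\top,\quad z(t)=(1-|t|)_+v(t),\quad t_{ib}=\frac{p_{i0}-u_b}{h},\quad z_{ib}=z\Big(\frac{p'_{i0}-u_b}{h}\Big).$$

Let $\hat v_{ib}$ be the vector whose entry of degree $d$ is the average of $\prod_a h^{-1}(1\{X_{ia}<0\}-u_b)$ over all subsets of size $d$ of the second half. It is a function of $p''_{i0}$, and $\mathbb E\hat v_{ib}=v(t_{ib})$. For $u\in C_b$, define

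$$\hat B_b=\frac1{mh}\sum_i z_{ib}\hat v_{ib}^\top,\qquad \hat T_j(u)=v\Big(\frac{u-u_b}{h}\Big)^\top\hat B_b^{-1}\frac1{mh}\sum_i z_{ib}\,p''_{ij},\tag{2}$$

with $\hat T_j=0$ if $\hat B_b$ is singular. Let $\hat I$ be the union of the cells for which the smallest singular value satisfies $\sigma_{\min}(\hat B_b)\ge3\lambda$.

**Step 2: minimum distance.** Let $V=[-3/2,3/2]$ and $U=[-3/2,1/2]$. A candidate $G\in\mathcal F$ has residuals

$$R_j^G(x)=\hat T_j(G(x))-G(x+y_j),\qquad x\in V,\quad j=1,\dots,k.$$

For any $R=(R_1,\dots,R_k)$ on $V$, with $R_0=0$, put

$$(D^GR)_j(x)=\frac{R_j(x)-R_{j-1}(x+l_j)}{G'(x+y_j)},\qquad x\in U.$$

Fix a smooth probability density $\gamma$ with support in $(-3/2,-1/2)$. Let $\chi_j(x)=\int_{x-l_j}^x\gamma$ and $e_q(x)=\exp(-2\pi\sqrt{-1}\,qx/l_1)$, and let $j(q)$ be an index attaining $\delta_q$. For $g=(g_1,\dots,g_k)$ on $U$, define

$$\Lambda_q(g)=\int\big[\chi_{j(q)}\,g_1-e_q(l_{j(q)})\,\chi_1\,g_{j(q)}\big]e_q,\qquad \mathcal N(g)^2=\sum_{1\le q<Q}\delta_q^{-2}|\Lambda_q(g)|^2.$$

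Write $\|\cdot\|$ for the $L^2$ norm and $\|\psi\|_Q^2=\|\psi\|^2+Q^{-2}\|\psi'\|^2$. For an interval $J$, let

$$\|g\|_{*,J}=\sup\Big\{\Big|\int g\psi\Big|:\ \psi\in H_0^1(J),\ \|\psi\|_Q\le1\Big\}.$$

Squared norms of vectors are summed over the components. The estimator $\hat F$ minimizes

$$\mathcal C(G)=\mathcal N(D^GR^G)^2+(1+\Gamma_Q/Q)\,\|R^G\|_{*,V}^2\tag{3}$$

subject to $G(V)\subset\hat I$. More precisely, we enumerate a countable $C^1$-dense subset of $\mathcal F$ and take the first admissible element within $1/N$ of the infimum. If none is admissible, we take any fixed element. Averaging over the random split gives a nonrandomized estimator whose MISE is no larger.

## 3 Theoretical results

Fix integers $k\ge1$ and $s\ge2$, and constants $\ell\in(0,1/2]$, $A\ge3$, $\kappa\in(0,1/50]$ and $L\ge4(k+2A+3)$. Unless otherwise stated, the symbols $\lesssim$ and $\asymp$ hide factors that depend only on these six quantities.

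**Assumption 3.1** *The lengths satisfy $\ell\le l_j\le1$.*

**Assumption 3.2** *For a given resolution $\Delta\in[50/m,1]$, every interval of length $\Delta$ contains at most $m\Delta/\kappa$ shifts, and every such interval inside $[-2,2]$ contains at least $\kappa m\Delta$ shifts. Moreover, $|\theta_i|\le A$ for all $i$.*

**Assumption 3.3** *$F$ belongs to the class $\mathcal F$ of distribution functions such that, on $W=[-A-1,y_k+A+1]$,*

$$\|F\|_{H^s(W)}\le L,\qquad F'\ge1/L,\qquad \int_0^{y_k}F=\frac{y_k}2.$$

Assumption 3.1 fixes the unit of time. The intervals do not shrink and need not be nearly equal.

Assumption 3.2 says that, down to scale $\Delta$, the shifts resemble a sample from a bounded density that is bounded away from zero on $[-2,2]$. No smoothness of their distribution is required. The assumption excludes identical replicates, which are equivalent to a single sample.

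In Assumption 3.3, the integral condition fixes the origin, since a common translation can be moved between $F$ and the shifts. Nothing is assumed about $F$ outside $W$.

The minimax MISE is

$$\mathcal R=\inf_{\tilde F}\ \sup_{F,\theta}\ \mathbb E\int_0^{y_k}(\tilde F-F)^2,$$

where the infimum is over all estimators and the supremum is under Assumptions 3.2 and 3.3. Define

$$\Psi(N,\Delta)=\min_{Q\ge1}\Big\{Q^{-2s}+\frac{S_Q}{N}+\Gamma_Q\Delta^{2s}\Big\},\qquad \Psi_0(N)=\min_{Q\ge1}\Big\{Q^{-2s}+\frac{S_Q}{N}\Big\}.\tag{4}$$

**Theorem 3.1** *Under Assumptions 3.1 to 3.3, with $\Delta_*=\max(\Delta,n^{-1/2})$,*

$$\Psi(N,\Delta)\lesssim\mathcal R\lesssim\Psi(N,\Delta_*),$$

*uniformly in $m$, $n$, $\Delta$ and the lengths. The upper bound is attained by $\hat F$, tuned as in Appendix A. In particular,*

$$\mathcal R\asymp\Psi(N,\Delta)\qquad\text{if }\ m\le n^{s-1}\ \text{ or }\ \Delta\ge n^{-1/2},$$

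*and $\mathcal R\asymp\Psi_0(N)$ if*

$$m\le n^{s-1}\quad\text{and}\quad\Delta\le N^{-1/(2s)}.\tag{5}$$

The last two statements follow from the first, because $\Gamma_Q\le S_Q$ and because $m\le n^{s-1}$ means $n^{-s}\le1/N$.

**Remark 3.1** The first term of $\Psi$ is the squared bias from ignoring frequencies $q\ge Q$. The second is the variance, to which frequency $q$ contributes $1/(N\delta_q^2)$. The third is the interpolation error between neighbouring shifts, magnified by the smallest divisor.

The next result compares this setting with two related ones.

**Proposition 3.1** *Let Assumptions 3.1 and 3.3 hold.*

*(a) If the shifts are any known points of $[-A,A]$, the minimax MISE is $\gtrsim N^{-2s/(2s+1)}$.*

*(b) Let the shifts be independent, with an unknown common density on $[-A,A]$ that is at most $1/(4\kappa)$ everywhere and at least $4\kappa$ on $[-2,2]$. If $CN^{1/(2s)}\log N\le m\le n^{s-1}$ for a large enough constant $C$, the minimax MISE is $\asymp\Psi_0(N)$. If $n$ stays bounded, it does not tend to zero, however large $m$ is.*

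## 4 Choice of the intervals

### 4.1 Consistency

**Corollary 4.1** *Under Assumptions 3.1 to 3.3, fix the lengths and let $m,n\to\infty$ and $\Delta\to0$. Then $\mathcal R\to0$ if and only if some $l_j/l_1$ is irrational. If all the ratios are rational, with least common denominator $q_0$, then eventually $\mathcal R\asymp q_0^{-2s}$.*

Indeed, if some ratio is irrational, every $S_Q$ is finite, so both bounds of Theorem 3.1 tend to zero. Otherwise $S_Q$ is finite exactly for $Q\le q_0$, and both tend to $q_0^{-2s}$.

The limiting resolution is thus $l_1/q_0$, the greatest common measure of the lengths. Weekly visits have a resolution of one week. Visits separated by 7, 8, 9 and 11 days have a resolution of one day.

### 4.2 Optimal rates

Let

$$r_2(N)=N^{-s/(s+1)},\qquad r_3(N)=\Big(\frac{\log N}N\Big)^{2s/(2s+1)},\qquad r_k(N)=N^{-2s/(2s+1)}\quad(k\ge4).$$

**Theorem 4.1** *Let $k\ge2$, and let Assumptions 3.1 to 3.3 and condition (5) hold.*

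*(a) For all lengths, even if they depend on $m$ and $n$, $\mathcal R\gtrsim r_k(N)$.*

*(b) For $l_j=2^{(j-k)/k}$, $j=1,\dots,k$, we have $\mathcal R\asymp r_k(N)$.*

*(c) If $k\ge4$, then $\mathcal R\asymp N^{-2s/(2s+1)}$ for Lebesgue-almost all lengths, with an upper constant that depends on them.*

**Remark 4.1** The threshold $k=4$ has a simple explanation. The quantity $S_Q/Q$ is essentially an average of $|x|^{-2}$ along an orbit in the torus of dimension $k-1$, and this function is integrable exactly when $k-1\ge3$. The same integral decides whether simple random walk on $\mathbb Z^{k-1}$ is transient.

## 5 Conclusions

When replicates differ by unknown, well-spread shifts, a smooth distribution function can be estimated consistently without refining the grouping. The accuracy is governed by the arithmetic of the lengths, and equal intervals are the worst choice. Under condition (5), four intervals in geometric progression already give the rate available with known shifts.

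The estimator was built to establish the rates. Its tuning uses $\Delta$ and the constants of the model, and we make no claim about the cost of minimizing (3). The two bounds of Theorem 3.1 may differ when both $m>n^{s-1}$ and $\Delta<n^{-1/2}$, and the exact rate in that regime is left open.

## Appendix A. Proof of Theorem 3.1

For $F\in\mathcal F$, the density $f=F'$ is bounded above and below on $W$ and is Hölder continuous of order $1/2$. By the chain rule, inverses and compositions of such functions have bounded $H^s$ norms on their domains. In particular, the $T_j$ have bounded $H^s$ norms on $F([-A-1,A+1])$.

Write $\Psi=\Psi(N,\Delta_*)\le1$. Take

$$Q=\lceil\Psi^{-1/(2s)}\rceil,\qquad h\in[h_0,2h_0],\qquad h_0=\max\big(K\Delta_*,N^{-1/(2s)}\big),$$

where $K\ge1$ and $\lambda$ are the constants of Lemma A.1 below.

Since $\delta_q\le1/2$, we have $\Psi\ge\min(1,N^{-1}+\Delta_*^{2s})$. The loss is bounded, so the upper bound is trivial unless $\Psi<1$ and $h$ is below any prescribed constant. We assume both. Then $Q\ge2$, and $Q$ does not exceed the minimizer defining $\Psi$. With $S=S_Q$ and $\Gamma=\Gamma_Q$, it follows that

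$$Q\le S,\qquad 4\le\Gamma\le S,\qquad Q^{-2s}+S/N+\Gamma h^{2s}\lesssim\Psi,\qquad Q^4\Psi\lesssim1.\tag{A.1}$$

### A.1 Error of the estimated transfer maps

Write $[\xi]_\nu=(\mathbb E|\xi|^\nu)^{1/\nu}$, where $2\le\nu\le16$. For independent centred variables, the Marcinkiewicz–Zygmund inequality gives $[\sum\xi_i]_\nu^2\lesssim\sum[\xi_i]_\nu^2$.

**Lemma A.1** *For suitable constants $K$ and $\lambda$ and small $h$, there are a nonrandom union of cells $I\subset F([-A-1,A+1])$ and an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\lesssim1/N$ such that, on $\mathcal A$,*

$$F([-7/4,7/4])\subset\hat I\subset I,\qquad (\hat T_j-T_j)1_I=\xi_j+\pi_j.$$

*The random functions $\xi_j$ and $\pi_j$ satisfy, for every nonrandom $\psi\in L^2$,*

$$\Big[\int\xi_j\psi\Big]_8\lesssim N^{-1/2}\|\psi\|,\qquad \big[\|\pi_j\|1_{\mathcal A}\big]_8\lesssim h^s.$$

*Proof.* Let $\varepsilon=1/(h\sqrt n)\le1/K$. Assumption 3.2 and $h\ge\Delta$ give

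$$\sum_i e^{-|t_{ib}|/2}\lesssim mh.\tag{A.2}$$

We also have

$$[z_{ib}-z(t_{ib})]_\nu\lesssim\varepsilon e^{-2|t_{ib}|},\qquad [\hat v_{ib}-v(t_{ib})]_\nu\lesssim\varepsilon(1+|t_{ib}|)^s.\tag{A.3}$$

The first bound follows from Hoeffding's inequality, since $z$ is Lipschitz and vanishes outside $[-1,1]$. For the second, write each factor in $\hat v_{ib}$ as $t_{ib}+(1\{X_{ia}<0\}-p_{i0})/h$ and expand. A term with $d\ge1$ centred factors contains $h^{-d}$ times a bounded, completely degenerate U-statistic of order $d$, whose $\nu$-norm is $O(n^{-d/2})$. The constants in (A.2) and (A.3) do not depend on $K$.

*The matrices.* Let $B_b=\mathbb E\hat B_b$ and $B_b^0=(mh)^{-1}\sum_i z(t_{ib})v(t_{ib})^\top$. A polynomial of degree less than $s$ with unit coefficient vector exceeds a positive constant in modulus on some subinterval of $[-1/2,1/2]$ of constant length. If $C_b$ meets $F([-7/4,7/4])$, $h$ is small and $K$ is large, Assumption 3.2 places $\gtrsim mh$ of the $t_{ib}$ in that subinterval. Hence $\sigma_{\min}(B_b^0)\ge5\lambda$ for these cells, with $\lambda>0$ independent of $K$.

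By (A.2) and (A.3), $|B_b-B_b^0|\lesssim\varepsilon$ in operator norm. We choose $K$ so that this difference is at most $\lambda$. The same bounds give

$$[\hat B_b-B_b]_\nu\lesssim\varepsilon(mh)^{-1/2}=(Nh^3)^{-1/2}.\tag{A.4}$$

Let $\mathcal A=\{\max_b|\hat B_b-B_b|\le\lambda\}$. Since $h\ge N^{-1/4}$, Markov's inequality with $\nu=10$ yields $\mathbb P(\mathcal A^c)\lesssim h^{-1}(Nh^3)^{-5}\le1/N$.

Let $I$ be the union of the cells with $\sigma_{\min}(B_b)\ge2\lambda$. On $\mathcal A$, the inclusions for $\hat I$ hold, and $\sigma_{\min}(\hat B_b)\ge\lambda$ on $I$. By (A.2) and (A.3), $|B_b|\lesssim\exp(-\min_i|t_{ib}|/2)$. So every cell of $I$ is within $O(h)$ of $F([-A,A])$, and it lies in $F([-A-1,A+1])$ for small $h$.

*The expansion.* Fix $j$ and a cell of $I$. Let $\beta_b=(h^dT_j^{(d)}(u_b)/d!)_{0\le d<s}$, and put

$$\epsilon_{ib}=p''_{ij}-p_{ij}-(\hat v_{ib}-v(t_{ib}))^\top\beta_b,$$

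$$\zeta_b=\frac1{mh}\sum_i z_{ib}\epsilon_{ib},\qquad \tau_b=\frac1{mh}\sum_i z_{ib}\big\{T_j(p_{i0})-v(t_{ib})^\top\beta_b\big\}.$$

On $\mathcal A$, the coefficient vector in (2) equals $\beta_b+\hat B_b^{-1}(\zeta_b+\tau_b)$.

The variable $\epsilon_{ib}$ is centred and independent of $z_{ib}$. The entries of $\beta_b$ of positive degree are $O(h)$, and the entry of degree zero of $\hat v_{ib}$ is exactly one. Thus (A.3) gives

$$[z_{ib}\epsilon_{ib}]_\nu\lesssim n^{-1/2}e^{-|t_{ib}|},\qquad [\zeta_b]_\nu\lesssim(Nh)^{-1/2}.$$

Let $a_b$ be the infimum over $C_b$ of the Hardy–Littlewood maximal function of $T_j^{(s)}$, extended by zero. The maximal inequality gives $h\sum_ba_b^2\lesssim1$. The Taylor remainder in $\tau_b$ is $\lesssim h^s(1+|t_{ib}|)^sa_b$, so $[\tau_b]_\nu\lesssim h^sa_b$.

Define $\xi_j(u)=v((u-u_b)/h)^\top B_b^{-1}\zeta_b$ on the cells of $I$, and $\xi_j=0$ elsewhere. On $\mathcal A$, the remainder $\pi_j$ is bounded on $C_b$ by a multiple of $|\tau_b|+|\hat B_b-B_b||\zeta_b|$. By (A.4) and the inequalities of Minkowski and Hölder,

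$$\big[\|\pi_j\|1_{\mathcal A}\big]_8\lesssim h^s+(Nh^2)^{-1}\le h^s+N^{-1/2}\le2h^s.$$

Finally, $\int\xi_j\psi=\sum_bg_b^\top\zeta_b$ for nonrandom vectors $g_b$ with $\sum_b|g_b|^2\lesssim h\|\psi\|^2$. This is a sum over $i$ of independent centred terms. Since $\sum_be^{-|t_{ib}|}\lesssim1$, the Cauchy–Schwarz inequality and (A.2) give

$$\Big[\int\xi_j\psi\Big]_8^2\lesssim\frac1{n(mh)^2}\sum_i\Big(\sum_b|g_b|e^{-|t_{ib}|}\Big)^2\lesssim\frac1{Nh}\sum_b|g_b|^2\lesssim\frac{\|\psi\|^2}N.\qquad\blacksquare$$

### A.2 A stability inequality

We need three facts about the norms in (3).

First, $\|\psi\|_\infty^2\lesssim Q\|\psi\|_Q^2$ for $\psi\in H^1(\mathbb R)$. Hence

$$\|\mu\psi\|_Q\lesssim\big(\|\mu\|_\infty+Q^{-1/2}\|\mu'\|\big)\|\psi\|_Q,\tag{A.5}$$

with the norms of $\mu$ taken over the support of $\psi$. A bi-Lipschitz change of variable alters $\|\cdot\|_Q$ by a bounded factor. Together these facts give $\|r\circ G\|_{*,V}\lesssim\|r\|_{*,[0,1]}$ for $G\in\mathcal F$.

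Second,

$$\|g\|_{L^2(V)}\lesssim\|g\|_{*,V}+Q^{-s}\|g^{(s)}\|_{L^2(V)}.\tag{A.6}$$

Indeed, on a unit interval $\|g\|\lesssim\|g\|_{H^{-1}}+\|g^{(s)}\|$, as one sees by subtracting a Taylor polynomial and using the equivalence of norms on polynomials. Rescale this inequality to $Q$ equal subintervals of $V$ and add the squares. The squared local dual norms sum to at most $\|g\|_{*,V}^2$.

Third, by duality in $\mathbb C^{Q-1}$, $\mathcal N(g)$ is the supremum of $|\sum_j\int g_j\psi_j|$ over a fixed family of test vectors. Each $\psi_j$ is a sum of at most $k+1$ products of a cutoff $\chi$ and a trigonometric polynomial of degree less than $Q$ with coefficient norm at most $\sqrt\Gamma$. Therefore

$$\operatorname{supp}\psi_j\subset\operatorname{int}U,\qquad \|\psi_j^{(d)}\|\lesssim\sqrt\Gamma\,Q^d\quad(d=0,1,2).\tag{A.7}$$

**Lemma A.2** *Let $F,G\in\mathcal F$, with $G(V)\subset F([-A-1,A+1])$. Let $r=(r_1,\dots,r_k)$ be square integrable on $[0,1]$, with $r_j=\hat T_j-T_j$ on $F(V)\cup G(V)$. Put*

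$$Z^2=\mathcal C(G)+\mathcal C(F)+(1+\Gamma/Q)\|r\|_{*,[0,1]}^2.$$

*Then the distance $X$ between $G$ and $F$ in $L^2[-3/2,y_k+3/2]$ satisfies*

$$X\lesssim Q^{-s}+Z+Q^6Z^4.$$

*Proof.* On $V$, let $H=F^{-1}\circ G$ and $\varphi(x)=H(x)-x$. The $H^s(V)$ norm of $\varphi$ is bounded, and $H'=G'/(f\circ H)\asymp1$.

Since $G-F$ is bounded in $H^2$, the Gagliardo–Nirenberg inequalities on $[-3/2,y_k+3/2]$ give $\|G-F\|_\infty\lesssim X^{3/4}$ and $\|G'-f\|_\infty\lesssim X^{1/4}$. Using $X\lesssim1$ and the Hölder continuity of $f$, we obtain

$$\|\varphi\|_\infty\lesssim X^{3/4},\qquad \|G'-f\|_\infty+\|\varphi\|_\infty^{1/2}+\|\varphi'\|_\infty\lesssim X^{1/4}\le\eta:=QX^{3/4}+Q^{-1/2}.\tag{A.8}$$

*(i) Difference equations.* For $x\in V$, set

$$\rho_j(x)=G(x+y_j)-F(H(x)+y_j).\tag{A.9}$$

Then $\rho_0=0$ and $\rho=r\circ G-R^G$, so

$$\|\rho\|_{*,V}+\|r\|_{*,[0,1]}\lesssim Z\min\big(1,\sqrt{Q/\Gamma}\big).\tag{A.10}$$

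The $\rho_j$ have bounded $H^s$ norms, so (A.6) gives

$$\|\rho\|_{L^2(V)}\lesssim Z+Q^{-s}.\tag{A.11}$$

Let $E_j(x)=\varphi(x+l_j)-\varphi(x)$ whenever $x,x+l_j\in V$. The terms $G(x+y_j)$ cancel in

$$\rho_j(x)-\rho_{j-1}(x+l_j)=w_j(x)E_j(x),\tag{A.12}$$

where

$$w_j(x)=\int_0^1f\big(x+y_j+(1-t)\varphi(x)+t\varphi(x+l_j)\big)\,dt.$$

The argument of $f$ lies in $W$, and its derivative in $x$ is $\asymp1$. Hence $w_j\asymp1$ and $\|w_j'\|\lesssim1$.

On $U$ we therefore have $E_j=(1+\mu_j)(D^G\rho)_j$, where $\mu_j=G'(\cdot+y_j)/w_j-1$. By (A.8), $\|\mu_j\|_\infty\lesssim\eta$, and also $\|\mu_j'\|\lesssim1$. Now (A.5), (A.7) and (A.10) yield

$$\mathcal N(E)\lesssim\mathcal N(D^G\rho)+\eta\sqrt Q\,Z.\tag{A.13}$$

*(ii) Change of coordinates.* We claim that

$$\mathcal N\big(D^G(r\circ G)-D^F(r\circ F)\big)\lesssim\eta\sqrt\Gamma\,\|r\|_{*,[0,1]}.\tag{A.14}$$

Testing $D^G(r\circ G)$ against a vector satisfying (A.7) produces at most $2k$ terms of the form

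$$\int\frac{\psi(x)\,r_a(G(x+\sigma))}{G'(x+y_j)}\,dx=\int r_a\,\omega_G,\qquad \sigma\in\{0,l_j\}.$$

Here $\omega_G=(\tilde\psi J_G)\circ G^{-1}$ on $G(V)$ and $\omega_G=0$ elsewhere, with

$$\tilde\psi=\psi(\cdot-\sigma),\qquad J_G(x)=\frac1{G'(x)\,G'(x-\sigma+y_j)}.$$

The same holds with $F$ in place of $G$. It suffices to prove that $\|\omega_G-\omega_F\|_Q\lesssim\eta\sqrt\Gamma$.

Extend $\varphi$ continuously by constants outside $V$, and let $\bar F$ extend $F|_W$ continuously with slope one. Then $H$ and $\bar F$ are bi-Lipschitz on $\mathbb R$, and

$$(\omega_G-\omega_F)\circ\bar F\circ H=\tilde\psi\,(J_G-J_F\circ H)+(\tilde\psi-\tilde\psi\circ H)\,J_F\circ H.$$

In the first term, the multiplier is $O(\eta)$ uniformly, by (A.8), and its derivative is bounded in $L^2$. So (A.5) gives the required bound.

In the second term, the multiplier is bounded in $H^1$. The maps $x\mapsto x+t\varphi(x)$, $0\le t\le1$, are uniformly bi-Lipschitz, and integration in $t$ gives

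$$\|\tilde\psi-\tilde\psi\circ H\|_Q\lesssim\|\varphi\|_\infty\big(\|\psi'\|+Q^{-1}\|\psi''\|\big)+Q^{-1}\|\varphi'\|_\infty\|\psi'\|\lesssim\eta\sqrt\Gamma.$$

This proves (A.14).

Now $r\circ F=R^F$ and $\rho=r\circ G-R^G$, while $\mathcal N(D^FR^F)$ and $\mathcal N(D^GR^G)$ are at most $Z$. Combining (A.10), (A.13) and (A.14), we get

$$\mathcal N(E)\lesssim Z+\eta\sqrt Q\,Z\lesssim Z+Q^{3/2}ZX^{3/4}.\tag{A.15}$$

*(iii) Small divisors.* For $\Phi=\varphi e_q$ and $t\in\operatorname{supp}\gamma$,

$$\int_t^{t+l_1}[\Phi(x+l_j)-\Phi(x)]\,dx=\int_t^{t+l_j}[\Phi(x+l_1)-\Phi(x)]\,dx,$$

because both sides are the same second difference of a primitive of $\Phi$. The left integrand is $e_q(l_j)e_qE_j+(e_q(l_j)-1)\Phi$, and the right one is $e_qE_1$. Take $j=j(q)$ and integrate against $\gamma(t)$. This gives

$$\Lambda_q(E)=\big(e_q(l_{j(q)})-1\big)\int\chi_1\varphi\,e_q,\qquad |e_q(l_{j(q)})-1|\ge4\delta_q.\tag{A.16}$$

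The function $P(x)=\sum_{a\in\mathbb Z}(\chi_1\varphi)(x+al_1)$ has period $l_1$ and bounded $H^s$ norm over a period. Its Fourier coefficients are $l_1^{-1}\int\chi_1\varphi e_q$. Let $c_0$ be its mean. Using (A.16) for $0<|q|<Q$ and smoothness for $|q|\ge Q$, we obtain

$$\|P-c_0\|_{L^2(V)}\lesssim\mathcal N(E)+Q^{-s}.$$

Since $\sum_a\chi_1(x+al_1)=1$, the difference $P(x)-\varphi(x)$ is an average of terms $\varphi(x+al_1)-\varphi(x)$ with both arguments in $V$. Each term telescopes into at most $3/\ell$ translates of $E_1=\rho_1/w_1$. Thus $\|P-\varphi\|_{L^2(V)}\lesssim\|\rho_1\|_{L^2(V)}$. By (A.11) and (A.15),

$$\|\varphi-c_0\|_{L^2(V)}\lesssim Y:=Q^{-s}+Z+Q^{3/2}ZX^{3/4}.$$

*(iv) Conclusion.* The intervals $V+y_j$, $0\le j\le k$, cover $[-3/2,y_k+3/2]$. By (A.9) and (A.11), the $L^2$ norm of $G-\bar F(\cdot+c_0)$ on this set is $\lesssim Y$. The functions $F$ and $G$ have the same integral over $[0,y_k]$, and $\bar F'\gtrsim1$. Therefore $|c_0|\lesssim Y$, and hence $X\lesssim Y$. Young's inequality, applied to $Q^{3/2}ZX^{3/4}$, completes the proof. ∎

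### A.3 The upper bound

On $\mathcal A$, the set $F(V)$ is interior to $\hat I$, so all candidates near $F$ are admissible. The criterion is continuous under $C^1$ convergence, because $\hat T$ is piecewise polynomial. Hence $\mathcal C(\hat F)\le\mathcal C(F)+1/N$. Lemma A.2 applies with $G=\hat F$ and $r=\xi+\pi$, and

$$Z^2\lesssim N^{-1}+\mathcal N(D^F(r\circ F))^2+(1+\Gamma/Q)\|r\|_{*,[0,1]}^2.$$

Each $\Lambda_q(D^F(\xi\circ F))$ is an integral of $\xi$ against nonrandom functions of bounded $L^2$ norm. Moreover,

$$\|\xi_j\|_{*,[0,1]}^2=\sum_{a\ge1}\frac{2\,|\int_0^1\xi_j(u)\sin(\pi au)\,du|^2}{1+\pi^2a^2/Q^2}.$$

Lemma A.1 and Minkowski's inequality therefore give

$$\big[\mathcal N(D^F(\xi\circ F))^2\big]_4\lesssim S/N,\qquad \big[\|\xi\|_{*,[0,1]}^2\big]_4\lesssim Q/N.$$

For the remainder, (A.7) gives $\mathcal N(D^F(\pi\circ F))^2\lesssim\Gamma\|\pi\|^2$, and clearly $\|\pi\|_{*,[0,1]}\le\|\pi\|$. By (A.1), $[Z^21_{\mathcal A}]_4\lesssim\Psi$. Using (A.1) once more,

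$$\mathbb E\int_0^{y_k}(\hat F-F)^2\lesssim Q^{-2s}+\Psi+Q^{12}\Psi^4+\mathbb P(\mathcal A^c)\lesssim\Psi.$$

### A.4 The lower bound

Let $x_0=y_k/2$, $\beta=1/\{2(k+2A+3)\}$ and

$$F_g(x)=\tfrac12+\beta\{x-x_0+g(x)\},\qquad x\in W.$$

If $\|g\|_{H^s(W)}$ is below a small constant, then $|g|,|g'|\le1/2$. If also $\int_0^{y_k}g=0$, then $F_g$ extends to a member of $\mathcal F$. Under such curves, all $k+2$ class probabilities are bounded away from zero. The Kullback–Leibler divergence between two laws of the data is then $\lesssim N\max_{i,j}|p_{ij}-\tilde p_{ij}|^2$.

The functions $s_q(x)=\sin(2\pi q(x-x_0)/l_1)$ have integral zero over $[0,y_k]$ and are orthogonal on $[0,l_1]$. They satisfy

$$\|s_q(\cdot+y_j)-s_q\|_\infty\lesssim\delta_q,\qquad \|s_q'(\cdot+y_j)-s_q'\|_\infty\lesssim q\delta_q.\tag{A.17}$$

Divide $[-5/2,5/2]$ into $M=\lceil40/\Delta\rceil\le m$ equal blocks. Call a set of $m$ points, with repetitions allowed, *regular* if each block contains $\lfloor m/M\rfloor$ or $\lceil m/M\rceil$ of them. Apply to a regular set the map $x\mapsto x+g(x)$ or its inverse, where $|g|,|g'|\le1/2$, and then change signs. The result satisfies Assumption 3.2. Indeed, the preimage of an interval of length $\Delta$ meets at most 19 blocks, and it contains at least three blocks if the interval lies in $[-2,2]$.

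*Sampling error.* Let $Q$ now be the least positive integer with $S_{Q+1}/N\ge Q^{-2s}$. By minimality, $\Psi_0(N)\lesssim Q^{-2s}$. We can choose $t_1,\dots,t_Q\ge0$ such that

$$t_q\delta_q\le N^{-1/2},\qquad \sum_qt_q^2=Q^{-2s}.$$

For $\sigma\in\{-1,1\}^Q$, let $g_\sigma=c\sum_q\sigma_qt_qs_q$. For small $c>0$, every $F_{g_\sigma}$ belongs to $\mathcal F$.

Fix a regular set $(a_i)$. Under hypothesis $\sigma$, take $\theta_i=-x_i$, where $x_i+g_\sigma(x_i)=a_i$. Then

$$p_{ij}=\tfrac12+\beta\{a_i+y_j-x_0+d_{j\sigma}(x_i)\},\qquad d_{j\sigma}=g_\sigma(\cdot+y_j)-g_\sigma.$$

By (A.17), $\|d_{j\sigma}'\|_\infty\lesssim cQ^2N^{-1/2}$. Reversing one sign $\sigma_q$ changes $d_{j\sigma}$ uniformly by $O(cN^{-1/2})$. It also moves $x_i$ by $O(ct_q)=O(cQ^{-2})$, since $s\ge2$. Thus each $p_{ij}$ changes by $O(cN^{-1/2})$, and the divergence is $O(c^2)$.

For small $c$, neighbouring laws are therefore at total variation distance at most $1/2$. As in Assouad's lemma (Tsybakov, 2009, Chapter 2), any rule misidentifies each sign with probability at least $1/4$ under the uniform prior. Bessel's inequality on $[0,l_1]$ then gives

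$$\mathcal R\gtrsim\sum_qt_q^2\gtrsim\Psi_0(N).\tag{A.18}$$

*Resolution of the shifts.* For a small constant $c_1$, choose one point $x_b$ in each block so that all points $x_b+y_j$, $0\le j\le k$, are at least $c_1\Delta$ apart. This can be done successively, because earlier choices exclude a set of length at most $8(k+1)^2c_1\Delta$ from a block.

Fix $q\ge1$, and let $t=c\min(q^{-s},\Delta^s/\delta_q)$ and $\varphi=ts_q$. Take a smooth function $\vartheta$ supported in $[-1/2,1/2]$, with $0\le\vartheta\le\vartheta(0)=1$, and put

$$\psi(x)=\sum_{b,j}\{\varphi(x_b)-\varphi(x_b+y_j)\}\,\vartheta\Big(\frac{x-x_b-y_j}{c_1\Delta}\Big).$$

Let $\bar\psi$ be the mean of $\psi$ over $[0,y_k]$, and let $g=\varphi+\psi-\bar\psi$.

We have $|\psi|\le2t$, and the support of $\psi$ has measure $O(c_1)$. So $\|g\|_{L^2[0,y_k]}\gtrsim t$ once $c_1$ is fixed small enough. By (A.17), $\|g\|_{H^s(W)}\lesssim tq^s+t\delta_q\Delta^{-s}\lesssim c$, so $F_g\in\mathcal F$ for small $c$. By construction,

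$$F_g(y_j+x_b)=F_0\big(y_j+x_b+\varphi(x_b)-\bar\psi\big)\qquad\text{for all }b,j.$$

Distribute the replicates evenly among the $x_b$. Then $F_g$ with shifts $-x_b$, and $F_0$ with shifts $-x_b-\varphi(x_b)+\bar\psi$, are both admissible and give the same law for the data. Consequently,

$$\mathcal R\gtrsim\sup_q\min\big(q^{-2s},\Delta^{2s}\delta_q^{-2}\big)\ge\tfrac12\min_Q\{Q^{-2s}+\Gamma_Q\Delta^{2s}\}.\tag{A.19}$$

For the last inequality, take as $Q$ the first $q$ with $\Delta^s/\delta_q>q^{-s}$.

Both $S_Q$ and $\Gamma_Q$ are nondecreasing. Evaluating (4) at the smaller of the two minimizers shows that $\Psi(N,\Delta)$ is at most the sum of $\Psi_0(N)$ and the minimum in (A.19). Together with (A.18), this proves the lower bound. ∎

## Appendix B. Proofs of Proposition 3.1 and Theorem 4.1

**Proof of Proposition 3.1.** For (a), use the curves $F_{g_\sigma}$ with $Q=\lceil N^{1/(2s+1)}\rceil$ and $t_q=Q^{-s-1/2}\le N^{-1/2}$, keeping the shifts fixed. Reversing a sign changes each $p_{ij}$ by $O(cN^{-1/2})$, and the argument for (A.18) applies.

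For (b), take $\Delta=N^{-1/(2s)}$. Chernoff's inequality, applied on a grid of step $\Delta/2$, shows that Assumption 3.2 fails with probability $\lesssim\Delta^{-1}e^{-cm\Delta}\lesssim1/N$. Conditioning on the shifts gives the upper bound. For the lower bound, repeat the proof of (A.18) with the $a_i$ independent, uniform on $[-5/2,5/2]$ and revealed to the statistician. The density of the shifts is then at most $3/10$, and at least $1/10$ on $[-2,2]$.

For the last claim, let the shifts be uniform on $[-5/2,5/2]$, and let $D=(n+1)^{k+1}+1$. Consider $g=\sum_{q\le D}t_qs_q$, with $t$ on the Euclidean sphere of radius $cD^{-s}$. The law of the counts in one replicate is a continuous function of $t$ with values in $\mathbb R^{D-1}$. By the Borsuk–Ulam theorem, it coincides at some pair $t$ and $-t$. The minimax MISE is therefore $\gtrsim D^{-2s}$ for every $m$. ∎

**Proof of Theorem 4.1.** Let $d=k-1$ and $\alpha=(l_2/l_1,\dots,l_k/l_1)$. Then $\delta_q$ is the maximum-norm distance from $q\alpha$ to zero in $\mathbb R^d/\mathbb Z^d$. For $Q\ge2$, let $\delta_{(1)}\le\dots\le\delta_{(Q-1)}$ be the ordered values of $\delta_1,\dots,\delta_{Q-1}$. By Theorem 3.1, $\mathcal R\asymp\Psi_0(N)$, so it suffices to estimate $S_Q$.

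(a) For $1\le i<Q$, divide the torus into $B^d$ equal cubes, where $B=\lfloor(Q/(i+1))^{1/d}\rfloor$. One cube contains at least $i+1$ of the points $q\alpha$, $0\le q<Q$. Subtracting the point of smallest index shows that $\delta_{(i)}\le1/B\lesssim(i/Q)^{1/d}$. Hence

$$S_Q\gtrsim Q^{2/d}\sum_{i<Q}i^{-2/d}\asymp\begin{cases}Q^2,&d=1,\\ Q\log Q,&d=2,\\ Q,&d\ge3.\end{cases}\tag{B.1}$$

Minimizing over $Q$ gives $\Psi_0(N)\gtrsim r_k(N)$.

(b) If $1,\alpha_1,\dots,\alpha_d$ is a basis of a real number field of degree $d+1$, then $\delta_q\ge c(\alpha)q^{-1/d}$ for all $q$ (Perron, 1921; Schmidt, 1980, Chapter II). This applies to $\alpha_j=2^{j/k}$. The points $q\alpha$, $0\le q<Q$, are then separated by a multiple of $Q^{-1/d}$. Comparing volumes gives $\delta_{(i)}\gtrsim(i/Q)^{1/d}$, so (B.1) is sharp for these lengths.

(c) We use the second-moment method of metric Diophantine approximation (Schmidt, 1960). By periodicity, we may take $\alpha$ uniform on the torus. For $t=1/2,1/4,\dots$, let $M_t=\#\{1\le q<Q:\delta_q\le t\}$, so that $\mathbb EM_t=(Q-1)(2t)^d$.

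Let $a\le b$ be coprime and let $x$ be uniform modulo one. The condition $\operatorname{dist}(bx,\mathbb Z)\le t$ means that $x=i/b+y$ with $|y|\le t/b$. For each $y$, at most $2tb+1$ residues $i$ also satisfy $\operatorname{dist}(ax,\mathbb Z)\le t$. After dividing by the greatest common divisor, this shows that, for $q\le q'$,

$$\mathbb P(\delta_q\le t,\ \delta_{q'}\le t)\le\big(4t^2+2t\gcd(q,q')/q'\big)^d.$$

The sum $\sum_{q\le q'}\gcd(q,q')/q'$ is at most the number of divisors of $q'$. Hence $\operatorname{Var}M_t\lesssim t^dQ\log Q$.

Put $\Sigma_Q=\sum_tt^{-2}M_t$, so that $S_Q\le4\Sigma_Q$. For $d\ge3$, we have $\mathbb E\Sigma_Q\lesssim Q$ and

$$\mathbb E|\Sigma_Q-\mathbb E\Sigma_Q|\lesssim\sum_t\min\big(Qt,\ t^{-1/2}\sqrt{Q\log Q}\big)\lesssim Q^{2/3}\sqrt{\log Q}.$$

Markov's inequality and the Borel–Cantelli lemma give $S_Q=O(Q)$ almost surely along powers of two. By monotonicity, this holds for all $Q$. Thus $\Psi_0(N)=O(N^{-2s/(2s+1)})$ for almost every $\alpha$, and (a) gives the matching lower bound. ∎
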